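\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\KK}{\mathcal K}
\newcommand{\FF}{\mathcal F}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{Clique Reduction, Sparsely Linked Sensor Networks,\\ and Generic Universal Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf AMS Subject Classification:} 90C22, 52C25, 15A83.

\begin{abstract}
\noindent
Ding, Krislock, Qian and Wolkowicz showed that if a sensor network in $\R^r$ is partitioned into $k$ cliques of at least $r+1$ nodes, then its semidefinite relaxation reduces to order $(r+1)k-1$. We determine how far this can be improved when the distances are exact and each node has at most $(r+1)/2$ neighbours outside its clique.

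Repeatedly merge two parts that are joined by at least $(r+1)^2$ edges, and let $c$ be the number of parts that remain. The relaxation reduces to order $(r+1)c-1$ for every generic placement. On a nonempty open set of placements, no facial reduction reaches a smaller order. In particular, such a graph is universally rigid in every generic placement if and only if $c=1$. This covers body-bar graphs in every dimension. The bound $(r+1)/2$ is best possible for every $r$.

The main tool is a sharp bound on the dimension of the set of low rank matrices with a given sparsity pattern.
\end{abstract}

\section{Introduction}

In sensor network localization, SNL, one recovers points in $\R^r$ from some of their mutual distances. The usual semidefinite programming, SDP, relaxation drops the restriction on the dimension. Ding, Krislock, Qian and Wolkowicz \cite{DKQW} observed that a large clique of known distances confines the relaxation to a proper face of the semidefinite cone. When $k$ disjoint cliques of at least $r+1$ nodes cover the network, their reduced matrix variable has order $(r+1)k-1$. They also proposed extending the reduction from cliques to dense subgraphs.

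We ask how much further reduction the graph guarantees. Call an edge between two of the cliques a \emph{link}. We answer the question for exact distances and generic positions, provided that no node lies on more than $(r+1)/2$ links. Two parts joined by $(r+1)^2$ links behave as a single clique, and this merging step can be repeated. Our lower bound says that nothing else is guaranteed: once merging stops, there is an open set of placements whose generic members admit no further reduction.

For example, take $k\ge2$ cliques in the plane and join every two by eight links, all disjoint. On an open set of placements, the relaxation has a solution of rank $3k-1$, so the reduction in \cite{DKQW} is optimal there. Now add one more disjoint link. Two cliques merge, and then all the others follow. For every generic placement, the relaxation now has a unique solution, of rank two.

\subsection{Related Work}

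Krislock and Wolkowicz \cite{KW} extended clique reduction to overlapping cliques and to the absorption of single nodes. Drusvyatskiy, Pataki and Wolkowicz \cite{DPW} proved that cliques give the minimal face for chordal graphs. In our networks, every clique of at least $r+2$ nodes lies inside one of the given cliques. Hence the other cliques add nothing to the face in \cite{DKQW}.

The relaxation has a unique solution exactly when the placed graph is \emph{universally rigid}; see \cite{SY,ZSY}. A graph is \emph{generically universally rigid} if this holds for every generic placement. Sufficient conditions come from lateration and gluing \cite{ZSY,Rat}, and the case $r=1$ is studied in \cite{JN,DJS}. The closest earlier result is due to Dantas e Moura, Jord\'an and Silverman \cite{DJS}. We attribute to them the merging step on the line, which joins two graphs along four disjoint edges. Our main additions are the converse and the treatment of links with common ends, in every dimension.

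Networks with disjoint links are \emph{body-bar graphs}. Tay \cite{Tay} proved that they are generically rigid if and only if the multigraph of links contains $\binom{r+1}{2}$ edge-disjoint spanning trees. Connelly, Jord\'an and Whiteley \cite{CJW} proved that they are generically globally rigid if and only if this remains true after any one link is deleted. By \cite{CGT}, the latter condition makes \emph{some} generic placement universally rigid. We give the condition for \emph{every} generic placement. No number of spanning trees suffices for it.

Links with common ends lead to the question of which products $a_ub_v^T$ of generic vectors are linearly independent. Brakensiek, Dhar, Gao, Gopi and Larson \cite{BDGGL} relate this question to matrix completion and tensor codes, and settle it in dimension at most three. Theorem~\ref{thm:tensor} settles it in every dimension under a degree bound. That bound resembles a condition conjectured for ordinary rigidity in \cite{KLM}.

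Several ingredients of the proofs are borrowed. The sequential construction of orthogonal representations is from \cite{LSS}. Open sets of placements with solutions of full rank occur in work on weak maximum likelihood thresholds \cite{GS,BDGNST}. Section~\ref{sec:rank} combines counting along diagonals, as for determinantal ideals \cite{Stu}, with matrix blow-ups, as for noncommutative rank \cite{IQS}, and an incidence count in the style of \cite{Sch}.

\subsection{Outline}

Section~\ref{sec:form} gives the model and states the main theorem. The remaining sections contain
\begin{quote}
(i) the dimension bound for sparse matrices of low rank, and the resulting independence theorem (Section~\ref{sec:rank}); (ii) the reduction and the matching lower bound (Section~\ref{sec:sdp}); and (iii) examples showing that the degree bound is sharp and that, for $r\ge2$, the lower bound occurs in networks defined by a radio range (Section~\ref{sec:ex}).
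\end{quote}
Section~\ref{sec:concl} discusses the scope of the results.

\section{SNL Problem Formulation}\label{sec:form}

Fix $r\ge1$ and put $q=r+1$. Let $G=(V,E)$ have $n$ nodes. A \emph{placement} $P$ assigns a point $p_u\in\R^r$ to each node. It is \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$. Almost every placement is generic. We write $\hat p_u=(1,p_u^T)^T\in\R^q$.

Let $e$ be the vector of ones, $J=I-\frac1nee^T$, and $\KK(Y)_{uv}=Y_{uu}+Y_{vv}-2Y_{uv}$. Note that $\KK(JYJ)=\KK(Y)$. The feasible set of the relaxation is
\[
\FF(P)=\{Y\succeq0:\ Ye=0,\ \ \KK(Y)_{uv}=\|p_u-p_v\|^2\ \text{ for all }uv\in E\}.
\]
Its elements are the Gram matrices of the centered realizations $(z_u)$ of the edge lengths, in any dimension. The \emph{minimal face} is the smallest face of the semidefinite cone that contains $\FF(P)$. Its \emph{order} is the largest rank in $\FF(P)$, and no facial reduction can produce a smaller matrix variable.

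As in \cite{DKQW}, the anchors, if any, are treated as one of the cliques. Centering at the anchors instead of at all nodes changes no rank.

\begin{assumption}\label{ass}
The set $V$ is partitioned into cliques $C_1,\dots,C_k$, each with at least $q$ nodes. Every node lies on at most $q/2$ links.
\end{assumption}

Start with the partition into cliques. As long as two parts are joined by at least $q^2$ links, replace them by their union. We call the final parts $D_1,\dots,D_c$ the \emph{clusters}. They do not depend on the order of the steps: by induction, every partition in one run refines the final partition of any other run. They can clearly be found in polynomial time.

Let $U$ be the $n\times qc$ block diagonal matrix whose $i$th block has the rows $\hat p_u^T$, $u\in D_i$. Define the face
\begin{equation}\label{eq:face}
\{JUZU^TJ:\ Z\succeq0\}.
\end{equation}
This is the face of \cite{DKQW}, with clusters in place of cliques. If each cluster affinely spans $\R^r$, then $U$ has rank $qc$. Since $e$ is in the range of $U$, the face then has order $qc-1$.

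\begin{thm}\label{thm:main}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item For every generic $P$, each $Y\in\FF(P)$ gives the true distances inside every cluster and lies in the face \eqref{eq:face}.
\item For every $P$ in a nonempty open set, $\FF(P)$ contains a matrix of rank $qc-1$ that gives a wrong distance for every nonadjacent pair in different clusters. For generic $P$ in this set, \eqref{eq:face} is the minimal face.
\end{enumerate}
Thus the largest order of the minimal face over generic placements is exactly $(r+1)c-1$, and $G$ is generically universally rigid in $\R^r$ if and only if $c=1$.
\end{thm}

\section{Rank Geometry of Sparse Matrices}\label{sec:rank}

In this section we work over $\C$ and use the Zariski topology. Transposes are taken without conjugation. Let $\Gamma$ be a bipartite graph with sides $L,R$ and $m$ edges. An $L\times R$ matrix is \emph{supported on $\Gamma$} if its entries vanish outside the edges. Let $\mathcal V_\rho$ be the set of such matrices of rank $\rho$.

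\subsection{Low Rank Matrices with a Given Pattern}

\begin{lem}\label{lem:echelon}
Let $\Gamma$ have maximum degree at most $\Delta$. Let $K\subseteq\C^L$ and $K'\subseteq\C^R$ be subspaces of codimensions $a$ and $b$. The matrices $Z$ supported on $\Gamma$ with $\alpha^TZ\beta=0$ for all $\alpha\in K$, $\beta\in K'$ form a space of dimension at most $\Delta(a+b)$.
\end{lem}

\begin{proof}
Order $L$ and $R$. Let $L_0$ be the set of positions that occur as the last nonzero position of a vector in $K$. Then $|L\setminus L_0|=a$. Define $R_0$ likewise. At most $\Delta(a+b)$ edges lie outside $L_0\times R_0$.

Suppose that a matrix $Z\ne0$ in the space vanishes on those edges. Choose a nonzero entry $(u,v)$ that is minimal in the product order. It lies in $L_0\times R_0$. Choose $\alpha\in K$ and $\beta\in K'$ with last nonzero positions $u$ and $v$. Then $\alpha^TZ\beta=\alpha_uZ_{uv}\beta_v\ne0$, a contradiction.
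\end{proof}

We shall use the following fact twice. If $F(t)$ is a smooth curve of matrices of constant rank, then
\begin{equation}\label{eq:const}
\alpha^TF(0)=0,\quad F(0)\beta=0\qquad\Longrightarrow\qquad\alpha^TF'(0)\beta=0.
\end{equation}
To see this, extend $\beta$ to a smooth curve with $F(t)\beta(t)=0$ and differentiate.

A matrix of rank $\rho$ is determined by $\rho$ suitable rows and $\rho$ suitable columns, so $\dim\mathcal V_\rho\le2\Delta\rho$. We need the following refinement.

\begin{lem}\label{lem:dim}
If $\Gamma$ has maximum degree at most $\Delta$, then
\[
\dim\mathcal V_\rho\le 2(1-x)\Delta\rho+x^2m\qquad\text{for every }x\in[0,1].
\]
\end{lem}

\begin{proof}
We bound a tangent space by counting in an $N$-fold blow-up, where the boundary terms of the count become negligible.

\smallskip\noindent\emph{Step 1: the tangent space.}
Assume $\mathcal V_\rho\ne\emptyset$. Partition it into finitely many locally closed sets according to the ranks of all submatrices. Choose a part of largest dimension, and a point $\Omega$ near which it is a manifold of that dimension. Let $\mathcal T$ be the tangent space there. Then $\dim\mathcal T=\dim\mathcal V_\rho$, and every $\Theta\in\mathcal T$ is supported on $\Gamma$. By \eqref{eq:const}, for all $S\subseteq L$ and $T\subseteq R$,
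\begin{equation}\label{eq:hered}
\xi^T\Omega[S,T]=0,\quad\Omega[S,T]\eta=0\qquad\Longrightarrow\qquad\xi^T\Theta[S,T]\eta=0.
\end{equation}

\smallskip\noindent\emph{Step 2: the blow-up.}
Fix $N$. Choose a basis $g_{u1},\dots,g_{uN}$ of $\C^N$ for each $u\in L$, and a basis $h_{v1},\dots,h_{vN}$ for each $v\in R$. Let $\tilde\Omega$ have the entry $\Omega_{uv}\,g_{ui}^Th_{vj}$ in row $(u,i)$ and column $(v,j)$. Let $\mathcal W$ be the span of the matrices with entries
\begin{equation}\label{eq:gen}
\Theta_{uv}\,g_{ui}^TXh_{vj},\qquad\Theta\in\mathcal T,\quad X\in\C^{N\times N}.
\end{equation}
Up to invertible row and column operations, $\mathcal W$ is $\mathcal T\otimes\C^{N\times N}$. Hence $\dim\mathcal W=N^2\dim\mathcal T$.

View these matrices as $N\times N$ arrays of $L\times R$ blocks, indexed by $(i,j)$. Every block is supported on $\Gamma$. A superscript $ij$ denotes the submatrix formed by the blocks $(i',j')$ with $i'\le i$ and $j'\le j$. Choose the bases so that all the ranks
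\[
f(i,j)=\rank\tilde\Omega^{ij}
\]
are as large as possible. This is a finite intersection of nonempty open conditions. We have $f(i,j)\le N\rho$, and we put $f(i,j)=0$ if $i\le0$ or $j\le0$.

We claim that, for every $W\in\mathcal W$,
\begin{equation}\label{eq:blow}
\alpha^T\tilde\Omega^{ij}=0,\quad\tilde\Omega^{ij}\beta=0\qquad\Longrightarrow\qquad\alpha^TW^{ij}\beta=0.
\end{equation}
Put $\xi_u=\sum_{i'\le i}\alpha_{ui'}g_{ui'}$ and $\eta_v=\sum_{j'\le j}\beta_{vj'}h_{vj'}$. Let $S=\{u:\xi_u\ne0\}$ and $T=\{v:\eta_v\ne0\}$. Moving one vector $g_{ui'}$ slightly in any direction $\gamma$ does not change the rank of $\tilde\Omega^{ij}$. So \eqref{eq:const} gives $\alpha_{ui'}\gamma^T\sum_v\Omega_{uv}\eta_v=0$. Together with the same argument for columns, this yields
\[
\sum_{v\in T}\Omega_{uv}\eta_v=0\quad(u\in S),\qquad\qquad
\sum_{u\in S}\Omega_{uv}\xi_u=0\quad(v\in T).
\]
Apply \eqref{eq:hered} to each coordinate of the vectors $\xi_u$ and each coordinate of the vectors $\eta_v$. We obtain $\sum_{u,v}\Theta_{uv}\xi_u\eta_v^T=0$. For a generator \eqref{eq:gen}, it follows that
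\[
\alpha^TW^{ij}\beta=\sum_{u,v}\Theta_{uv}\,\xi_u^TX\eta_v=0.
\]
This proves \eqref{eq:blow}.

\smallskip\noindent\emph{Step 3: one block at a time.}
Order the blocks lexicographically. Let $\mathcal W_{ij}$ consist of the $(i,j)$ blocks of those $W\in\mathcal W$ whose earlier blocks vanish. Then $\dim\mathcal W=\sum_{i,j}\dim\mathcal W_{ij}$. For such a $W$, only the last block of $W^{ij}$ can be nonzero.

Project the left kernel of $\tilde\Omega^{ij}$ onto its last $|L|$ coordinates. The kernel of this projection is the left kernel of $\tilde\Omega^{i-1,j}$, so the image has codimension
\[
a_{ij}=f(i,j)-f(i-1,j)
\]
in $\C^L$. The corresponding codimension on the right is $b_{ij}=f(i,j)-f(i,j-1)$. By \eqref{eq:blow} and Lemma~\ref{lem:echelon},
\begin{equation}\label{eq:cell}
\dim\mathcal W_{ij}\le\min\{m,\ \Delta(a_{ij}+b_{ij})\}.
\end{equation}

\smallskip\noindent\emph{Step 4: summation.}
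Let $w=\lfloor(1-x)N\rfloor$. Over the band $|i-j|\le w$, the sums telescope:
\begin{align*}
\sum a_{ij}&=\sum_{j=1}^N\bigl[f(\min\{j+w,N\},j)-f(j-w-1,j)\bigr],\\
\sum b_{ij}&=\sum_{i=1}^N\bigl[f(i,\min\{i+w,N\})-f(i,i-w-1)\bigr].
\end{align*}
For $j\le N-w$, pair $f(j+w,j)$ in the first line with $-f(j+w,j-1)$ in the second. Their sum is at most $|R|$. The symmetric pairs each contribute at most $|L|$. There remain $2w$ terms with a plus sign, each at most $N\rho$.

At most $(N-w)^2$ blocks lie outside the band. Hence \eqref{eq:cell} gives
\[
N^2\dim\mathcal T\le\Delta\bigl(2wN\rho+N(|L|+|R|)\bigr)+m(N-w)^2.
\]
Divide by $N^2$ and let $N\to\infty$.
\end{proof}

\begin{rem}
For $0<\Delta\rho\le m$, the best choice of $x$ gives $\dim\mathcal V_\rho\le2\Delta\rho-\Delta^2\rho^2/m$. Equality holds for $t$ disjoint copies of $K_{\Delta,\Delta}$ when $t$ divides $\rho$: give each block rank $\rho/t$.
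\end{rem}

\subsection{Properties of the Edge Products}

Assign vectors $a_u,b_v\in\C^q$ to the nodes $u\in L$ and $v\in R$. We call the $q\times q$ matrices $a_ub_v^T$, $uv\in\Gamma$, the \emph{edge products}. Let $\mathcal O(\Gamma)$ be the variety of assignments with $a_u^Tb_v=0$ on every edge.

\begin{thm}\label{thm:tensor}
Let $\Gamma$ have maximum degree at most $q/2$.
\begin{enumerate}
\item If $m\le q^2$, then the edge products are linearly independent on a nonempty open set of assignments.
\item If $m<q^2$, then $\mathcal O(\Gamma)$ is irreducible, and the edge products are linearly independent on a nonempty open subset of $\mathcal O(\Gamma)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $A$ and $B$ have the rows $a_u^T$ and $b_v^T$. The pairs $(A,B)$ form a space of dimension $d=q(|L|+|R|)$. A linear relation among the edge products is a matrix $\Omega$ supported on $\Gamma$ with $A^T\Omega B=0$.

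Fix $\Omega$ of rank $\rho\ge1$. The map $A\mapsto A^T\Omega$ is onto a copy of $\C^{q\times\rho}$. For $\sigma\le\min\{q,\rho\}$, the condition $\rank A^T\Omega=\sigma$ therefore has codimension $(q-\sigma)(\rho-\sigma)$. Given such an $A$, the equation $A^T\Omega B=0$ imposes $q\sigma$ independent conditions on $B$. The total is $q\rho-\sigma(\rho-\sigma)$. Thus the pairs that satisfy the relation $\Omega$ have codimension at least
\[
\kappa(\rho)=\begin{cases}q\rho-\rho^2/4,&\rho\le2q,\\ q^2,&\rho\ge2q.\end{cases}
\]
Lemma~\ref{lem:dim}, with $\Delta=q/2$ and $x=\min\{1,\rho/(2q)\}>0$, gives
\[
\dim\mathcal V_\rho\le\kappa(\rho)-x^2(q^2-m).
\]
So, for $m\le q^2$, the triples $(\Omega,A,B)$ in which $\Omega$ is a nonzero relation form a set of dimension at most $d$. For $m<q^2$, its dimension is less than $d$.

Let $\mathcal D_j$ be the set of pairs whose space of relations has dimension $j$. For every nonempty $\mathcal D_j$ with $j\ge1$, we have shown that
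\begin{equation}\label{eq:strata}
\dim\mathcal D_j+j\le d,\qquad\text{with strict inequality if }m<q^2.
\end{equation}
In particular, the open set $\mathcal D_0$ is nonempty. This proves Item 1.

Now let $m<q^2$, and consider
\[
\mathcal I=\{(M,A,B):\ M\in\C^{q\times q},\ \ a_u^TMb_v=0\ \text{ for all }uv\in\Gamma\}.
\]
This variety is defined by $m$ equations, so each of its components has dimension at least $d+q^2-m$. Over $\mathcal D_j$, its fibres have dimension $q^2-m+j$. By \eqref{eq:strata}, the part over $\bigcup_{j\ge1}\mathcal D_j$ contains no component. The part over $\mathcal D_0$ is therefore dense. It is a vector bundle over an irreducible base, so $\mathcal I$ is irreducible.

The open subset of $\mathcal I$ where $M$ is invertible contains $(I,0,0)$. Hence it is irreducible and meets the part over $\mathcal D_0$. Replacing each $b_v$ by $Mb_v$ maps this subset onto $\mathcal O(\Gamma)$ and preserves independence of the edge products. This proves Item 2.
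\end{proof}

Neither bound on $m$ can be raised. The edge products lie in a space of dimension $q^2$, and on $\mathcal O(\Gamma)$ they have trace zero.

\section{The Minimal Face of the SDP Relaxation}\label{sec:sdp}

\subsection{Reduction from Cliques to Clusters}

Say that a realization $(z_u)$ is \emph{correct} on a set of nodes if it gives the true distances within that set. If the set affinely spans $\R^r$, this means that $z_u=\Phi\hat p_u$ on the set, where $x\mapsto\Phi\hat x$ is an isometric embedding of $\R^r$.

\begin{lem}\label{lem:merge}
Suppose that Assumption~\ref{ass} holds and $P$ is generic. Let $S,T$ be disjoint unions of the given cliques, joined by at least $q^2$ links. A realization that is correct on $S$ and on $T$ is correct on $S\cup T$.
\end{lem}

\begin{proof}
Let $\Phi$ and $\Psi$ give the two isometric embeddings. In
\[
\|\Phi\hat x-\Psi\hat y\|^2-\|x-y\|^2,
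\]
the terms $\|x\|^2$ and $\|y\|^2$ cancel. So this function equals $\hat x^TM\hat y$ for some $q\times q$ matrix $M$. Each link $uv$ from $S$ to $T$ gives $\langle M,\hat p_u\hat p_v^T\rangle=0$.

Select $q^2$ of these links. By Theorem~\ref{thm:tensor}, the determinant of their edge products is a nonzero polynomial with integer coefficients. It is homogeneous in each vector, so it remains nonzero when all first coordinates are set to one. Thus it does not vanish at $P$, and $M=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 1]
Every realization is correct on each clique. By Lemma~\ref{lem:merge} and induction, it is correct on each cluster. Write $z_u=\Phi_i\hat p_u$ on $D_i$, and put $\Phi=(\Phi_1\ \cdots\ \Phi_c)$. The centered Gram matrix is $JU\Phi^T\Phi U^TJ$, which lies in \eqref{eq:face}.
\end{proof}

\subsection{Placements with No Further Reduction}

Suppose that $\hat p_u^T\hat p_v=0$ on every link between clusters. Then $\|p_u-p_v\|^2=\|\hat p_u\|^2+\|\hat p_v\|^2$ on these links. We can therefore move the clusters into mutually orthogonal copies of $\R^q$ without changing any edge length. Such placements are special. The next lemma shows that a solution of the same rank survives perturbation when the edge products are independent.

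\begin{lem}\label{lem:lift}
Let $M=(M_{ij})$ be a real symmetric matrix with $c\times c$ blocks of order $q$, and with $M_{ii}=0$. Suppose that $M$ is negative definite on
\[
\mathcal N=\Bigl\{(\xi_1,\dots,\xi_c):\ \sum_i\xi_i=0\Bigr\}.
\]
Suppose also that at a placement $P^0$, for all $i\ne j$, the products $\hat p_u\hat p_v^T$ of the links from $D_i$ to $D_j$ are linearly independent and orthogonal to $M_{ij}$.

Then there are $\varepsilon>0$ and a continuous matrix function $M(P)$, with $M(P^0)=M$, such that the following holds for all $P$ near $P^0$. The set $\FF(P)$ contains a matrix $Y=JUZU^TJ$ with $Z\succ0$ and
\begin{equation}\label{eq:dist}
\KK(Y)_{uv}=\|p_u-p_v\|^2+2\varepsilon\,\hat p_u^TM_{ij}(P)\hat p_v\qquad(u\in D_i,\ v\in D_j).
\end{equation}
\end{lem}

\begin{proof}
For $i\ne j$, let $M_{ij}(P)$ be the orthogonal projection of $M_{ij}$ onto the orthogonal complement of these link products at $P$. Put $M_{ii}(P)=0$. The matrix $M(P)$ is symmetric. By independence, it is continuous near $P^0$.

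Let $Z_0$ have all its blocks equal to $I_q$. It is positive semidefinite with kernel $\mathcal N$, and $-M$ is positive definite on that kernel. Hence $Z_0-\varepsilon M\succ0$ for some $\varepsilon>0$. Then $Z=Z_0-\varepsilon M(P)$ is positive definite near $P^0$. Moreover,
\[
\KK(UZU^T)_{uv}=\|\hat p_u\|^2+\|\hat p_v\|^2-2\hat p_u^T\bigl(I-\varepsilon M_{ij}(P)\bigr)\hat p_v,
\]
which is \eqref{eq:dist}. The last term of \eqref{eq:dist} vanishes inside clusters and on links between them. So $Y\in\FF(P)$.
\end{proof}

A node may have links to several clusters, so the different pairs of clusters cannot be placed separately. The next lemma handles them together.

\begin{lem}\label{lem:orth}
Under Assumption~\ref{ass}, there is a placement $P^0$ with the following properties.
\begin{enumerate}
\item For $u,v$ in different clusters, $\hat p_u^T\hat p_v=0$ if and only if $uv\in E$.
\item For all $i\ne j$, the products $\hat p_u\hat p_v^T$ of the links from $D_i$ to $D_j$ are linearly independent.
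\end{enumerate}
\end{lem}

\begin{proof}
Let $\Lambda$ be the graph of links between different clusters, and let $\Lambda(w)$ be the set of neighbours of $w$ in it. Call an assignment $a:W\to\C^q$, with $W\subseteq V$, \emph{admissible} if
\begin{itemize}
\item $a_u^Ta_v=0$ for every edge $uv$ of $\Lambda$ inside $W$; and
\item for every $w\in V$, the vectors on $\Lambda(w)\cap W$ are linearly independent.
\end{itemize}

An admissible assignment extends to any further node $v$. Indeed, $a_v$ must lie in a subspace of dimension $q-|\Lambda(v)\cap W|\ge q/2$, and must avoid finitely many subspaces of dimension at most $q/2-1$. The same argument works over $\R$.

This description also shows that the admissible assignments on $W\cup\{v\}$ form an open subset of a vector bundle over those on $W$. By induction, the admissible assignments on $V$ form a smooth irreducible variety $\mathcal A$. It is defined over $\R$ and has a real point, so its real points are Zariski dense.

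Each of the following Zariski open conditions holds somewhere on $\mathcal A$.
\begin{enumerate}
\item[(a)] For a given $u$, the first coordinate of $a_u$ is nonzero. To see this, assign $u$ first and extend.
\item[(b)] For given nonadjacent $u,v$ in different clusters, $a_u^Ta_v\ne0$. Start with two independent, nonorthogonal vectors and extend.
\item[(c)] For given $i\ne j$, the products of the links from $D_i$ to $D_j$ are independent. The graph $\Gamma$ induced by $\Lambda$ on $D_i\cup D_j$ is bipartite, with fewer than $q^2$ edges. The admissible assignments on $D_i\cup D_j$ form a nonempty open subset of $\mathcal O(\Gamma)$. By Theorem~\ref{thm:tensor}, Item 2, one of them has independent products. Extend it to $V$.
\end{enumerate}
Since $\mathcal A$ is irreducible, some real point satisfies all these conditions at once. Divide each vector by its first coordinate to obtain $\hat p_u$.
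\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 2]
Take $P^0$ from Lemma~\ref{lem:orth}, and put $M_{ij}=I_q$ for $i\ne j$. On $\mathcal N$ we have $\xi^TM\xi=-\sum_i\|\xi_i\|^2$, so Lemma~\ref{lem:lift} applies.

Restrict the resulting neighbourhood to the dense open set where each cluster affinely spans $\R^r$. There, $Y$ has rank $qc-1$ and lies in the relative interior of \eqref{eq:face}. For a nonadjacent pair in different clusters, the last term of \eqref{eq:dist} is nonzero at $P^0$, and hence nearby. For generic $P$, Item 1 now shows that \eqref{eq:face} is the minimal face.

Finally, if $c=1$, then Item 1 gives uniqueness for every generic $P$. If $c>1$, then $qc-1>r$, so uniqueness fails at the generic points of our open set.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Sharpness of the Degree Bound}

If one more link per node is allowed, the whole network can be determined although no two cliques merge.

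\begin{thm}\label{thm:sharp}
For every $r\ge1$ there is a graph, partitioned into $2q$ cliques of at least $q$ nodes, such that every node lies on at most $\lfloor q/2\rfloor+1$ links, any two cliques are joined by fewer than $q^2$ links, and $\FF(P)$ is a single point for every generic $P$.
\end{thm}

\begin{proof}
Let $s=\lfloor q/2\rfloor+1$ and $t=q+1-s$. Then $t\le s$ and $st<q^2$. Take $2q$ sufficiently large cliques. Join each pair $C_i,C_j$ by a complete bipartite graph on sets $S\subseteq C_i$ and $T\subseteq C_j$ of sizes $s$ and $t$, using different nodes for different pairs.

The $r+2$ nodes of $S\cup T$ form a clique. Their affine dependence can be written as
\[
w_{ij}:=\sum_{u\in S}\lambda_u\hat p_u=\sum_{v\in T}\mu_v\hat p_v,
\]
where the coefficients are signed minors, and hence integer polynomials in $P$. Every realization preserves this dependence. For generic $P$, write $z_u=\Phi_i\hat p_u$ on $C_i$. We obtain
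\begin{equation}\label{eq:pins}
(\Phi_i-\Phi_j)w_{ij}=0\qquad(i<j).
\end{equation}

We claim that \eqref{eq:pins} forces all the $\Phi_i$ to be equal. Row by row, this says that a linear system with coefficients in $\mathbb Z[P]$ has its largest possible rank. So it suffices to check one placement.

Decompose $K_{2q}$ into $q$ edge-disjoint Hamilton paths, and fix affinely independent points $x_1,\dots,x_q\in\R^r$. For an edge $ij$ on path $\ell$, place $S$ and $T$ as affine bases of two flats that meet only at $x_\ell$. This is possible because $(s-1)+(t-1)=r$. Then $w_{ij}$ is a nonzero multiple of $\hat x_\ell$. By \eqref{eq:pins}, all the $\Phi_i$ agree on each $\hat x_\ell$, which proves the claim.

Thus every realization of a generic placement is congruent to it.
\end{proof}

\subsection{Networks Defined by a Radio Range}

The placements in Lemma~\ref{lem:orth} need not respect a radio range. We now show that the reduction in \cite{DKQW} can also be optimal when a distance is known exactly if it is less than one. The cliques may follow any packing of equal balls.

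\begin{thm}\label{thm:radio}
Let $r\ge2$. Let $o_1,\dots,o_k\in\R^r$ have mutual distances at least $3/2$, and let $H$ be the graph of pairs at distance exactly $3/2$. Form $G$ from $k$ cliques by adding $q^2-1$ links for each edge of $H$, with all links disjoint and with $q$ further nodes in each clique. Then there is a nonempty open set of placements on which
\begin{enumerate}
\item adjacent nodes are at distance less than $1$, and nonadjacent nodes are at distance greater than $1$; and
\item $\FF(P)$ contains a matrix of rank $qk-1$.
\end{enumerate}
\end{thm}

\begin{proof}
The clusters are the cliques. Put the $q$ further nodes of $C_i$ at $o_i$. For $ij\in H$, let $d$ be the unit vector from $o_i$ towards $o_j$. Put the ends of the $\ell$th link at
\[
x_\ell=o_i+(\tfrac14+\eta)d+t_\ell,\qquad y_\ell=o_j-\tfrac14d+t_\ell.
\]
Here the $t_\ell$ are small distinct vectors orthogonal to $d$, and $0<2\eta<\min_{\ell\ne\ell'}\|t_\ell-t_{\ell'}\|^2$. Then
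\[
\|x_\ell-y_{\ell'}\|^2=(1-\eta)^2+\|t_\ell-t_{\ell'}\|^2
\]
is less than one for $\ell=\ell'$ and greater than one otherwise. The balls of radius $1/4$ about the $o_i$ are at mutual distance at least one, with equality only at the facing points for an edge of $H$. So Item 1 holds when the $t_\ell$ are small. It persists under small perturbations.

Since $r\ge2$, we can choose a skew-symmetric $Q$ with $\nu_{ij}:=Q(o_j-o_i)\ne0$ for all $ij\in H$. Define skew-symmetric $q\times q$ matrices $A_i$ by $\hat x^TA_i\hat y=(x-o_i)^TQ(y-o_i)$. Then
\[
\hat x^T(A_i-A_j)\hat y=(x-y)^T\nu_{ij}.
\]
Each pair $(x_\ell,y_\ell)$ lies on the hyperplane of $\R^{2r}$ where this function vanishes.

A function $\hat x^TF\hat y$ that vanishes on a nonempty open piece of this hyperplane is divisible by $(x-y)^T\nu_{ij}$. Comparing degrees in $x$ and in $y$ shows that the quotient is constant. Hence the products $\hat x\hat y^T$ from any such piece span a space of dimension $q^2-1$. We can therefore perturb the links within the hyperplane, one at a time, so that their products are independent.

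For $i\ne j$, set $M_{ij}=I_q+\tau(A_i-A_j)$, where $\tau$ is large. With $M_{ii}=0$, this defines a symmetric matrix. On $\mathcal N$ the terms with $\tau$ sum to zero, so $\xi^TM\xi=-\sum_i\|\xi_i\|^2$. The equation $\hat x^TM_{ij}\hat y=0$ reads
\[
(x-y)^T\nu_{ij}+\tau^{-1}(1+x^Ty)=0.
\]
We satisfy it on every link by moving $y_\ell$ a distance $O(1/\tau)$ along $\nu_{ij}$. For large $\tau$, this preserves independence and Item 1. Now apply Lemma~\ref{lem:lift}, and restrict to nearby placements in which every clique affinely spans $\R^r$.
\end{proof}

\begin{rem}
If $H$ is connected, then the generic networks in Theorem~\ref{thm:radio} have a unique realization in $\R^r$ up to congruence, by \cite{CJW}. Thus the additional solutions are caused by the relaxation. Adding the lower bounds $\KK(Y)_{uv}\ge1$ for nonadjacent pairs does not reduce the largest rank. These bounds are strict at the true Gram matrix, so they also hold after a small step from it towards a solution of rank $qk-1$.
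\end{rem}

\section{Concluding Remarks}\label{sec:concl}

For exact distances and networks that satisfy Assumption~\ref{ass}, we have found the best facial reduction that the graph guarantees for generic placements.
\begin{enumerate}
\item The order $(r+1)k-1$ in \cite{DKQW} improves to $(r+1)c-1$ and no further. The only dense subgraphs needed are pairs of parts joined by $(r+1)^2$ links.
\item In the plane, the theorem covers disjoint links, and the threshold is nine. In space, each node may lie on two links, and the threshold is sixteen. By Theorem~\ref{thm:sharp}, the characterization fails in every dimension if one more link per node is allowed.
\item The lower bound holds on an open set of placements, so it holds with positive probability under any everywhere positive density. Other generic placements of the same graph may have a smaller minimal face. We have not estimated the probabilities of the different orders.
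\end{enumerate}

\end{document}
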